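# Adversarially Robust Gaussian Process Optimization via Bessel's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Bogunovic, Scarlett, Jegelka and Cevher, which bounds the number of samples that StableOpt needs to find a near-optimal robust point. One Gram–Schmidt orthogonalization and one scalar likelihood ratio replace both results imported by the original proof, namely the kernelized confidence bound and the information gain lemma. The argument covers every kernel, domain and perturbation model allowed by the theorem, with the same constant. It gives the printed statement at noise levels $\sigma\ge1$. For each $\sigma<1$, we show that the printed statement is false, and we prove it with a correctly scaled exploration parameter. Bessel's inequality also gives a short proof of the accompanying lower bound.

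## 1 Introduction

Gaussian process (GP) methods optimize an unknown function from noisy samples by maintaining a confidence interval at each input. When the chosen input may later be perturbed, the relevant objective is the worst function value in its neighborhood. Bogunovic et al. [1] formulated this problem and introduced the StableOpt algorithm for it. Their main result [1, Theorem 1] bounds its sample complexity in terms of the maximum information gain.

The part of their proof that concerns robustness is a brief chain of inequalities. Most of the work lies in two cited results: a confidence bound that holds uniformly over time and space [2, Theorem 2], and a bound on the sum of posterior variances [3, Lemma 5.4]. In this paper, we prove the theorem without assuming either one.

**Related work.** The usual route to the confidence bound splits the estimation error into bias and noise, and controls the noise by a self-normalized inequality in a Hilbert space [2, 4]. The simplest alternatives that we know are the following:

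- Flynn and Reeb [5] evaluate a multivariate Gaussian mixture of martingales, rearrange the result into an ellipsoid defined by a covariance operator, and optimize over that ellipsoid. The confidence width that we obtain is theirs.
- Kirschner et al. [6] derive the ellipsoid quickly from a ratio of prior and posterior densities, following [7]. Their calculation uses densities on a finite-dimensional parameter space, and the kernel case is addressed in a remark.
- Maran and Szepesvári [8, Lemma C.2] avoid mixtures. They verify the supermartingale property for the self-normalized noise term directly, using rank-one updates of an operator inverse and a determinant.

Each of these routes first controls a quadratic form in feature space. This must then be converted into a statement about the posterior mean and variance, and combined with the variance lemma.

Our ingredients have earlier sources. Predictive likelihood ratios are classical in sequential analysis (see [6]), as is the view of prediction errors as Gram–Schmidt innovations [9]. The inequality in our Lemma 1 can also be deduced from the ridge regression identity of Zhdanov and Kalnishkan [10] together with the optimal recovery bound for energy-bounded noise (see [11]). The determinant formula in that lemma is [3, Lemma 5.3], and our final comparison of robust values is a one-round version of the one in [1].

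For the lower bound, we keep the narrow valleys of [1] and the band-limited translates and averaging argument of [12], but use the sinc functions of classical sampling theory. Cai and Scarlett [13] prove a stronger lower bound using the construction of [12]. Recent non-robust lower bounds include [14, 15].

**Contributions.** Our main contribution is a direct proof of the upper bound. In a suitable space, Bessel's inequality bounds the normalized error at every input by a log-likelihood ratio plus the information gain. The same orthogonalization supplies a round with small variance. The proof needs no covariance operator, matrix inversion identity, bias–noise decomposition or finite-dimensional approximation. The only integral that it uses is that a density has total mass one. We also determine the noise levels at which the printed theorem holds, and give a short proof of the lower bound [1, Theorem 2].

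## 2 Problem Setup

**Model.** Let $k$ be a positive semidefinite kernel on $D\subseteq\mathbb R^p$ with $k(x,x)=1$, and let $\mathcal H_k$ be its reproducing kernel Hilbert space. The unknown function lies in $\mathcal F_k(B)=\{f\in\mathcal H_k:\|f\|_k\le B\}$. In round $t$, the learner chooses $x_t$ based on the past and receives $y_t=f(x_t)+z_t$, where the $z_t\sim\mathcal N(0,\sigma^2)$ are independent.

For a regularization parameter $\lambda>0$, define

$$
\mu_t(x)=\mathbf k_t(x)^\top(\mathbf K_t+\lambda \mathbf I)^{-1}\mathbf y_t,\qquad
\sigma_t^2(x)=1-\mathbf k_t(x)^\top(\mathbf K_t+\lambda \mathbf I)^{-1}\mathbf k_t(x). \tag{1}
$$

Here $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$, $\mathbf K_t=[k(x_i,x_j)]_{i,j\le t}$ and $\mathbf y_t=[y_i]_{i\le t}$, with $\mu_0=0$ and $\sigma_0=1$. The choice in [1] is $\lambda=\sigma^2$, whereas [2] uses $\lambda=1+2/T$. We leave $\lambda$ free so as to cover both.

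**Optimization goal.** Given an arbitrary function $d:D\times D\to\mathbb R$ and a parameter $\epsilon$, the perturbations allowed at $x$ are $\Delta_\epsilon(x)=\{x'-x:x'\in D,\ d(x,x')\le\epsilon\}$. We write the robust version of a function $h$, and the $\epsilon$-regret of a point, as

$$
h^\epsilon(x)=\min_{\delta\in\Delta_\epsilon(x)}h(x+\delta),\qquad
r_\epsilon(x)=\max_{x'\in D}f^\epsilon(x')-f^\epsilon(x).
$$

As is implicit in [1], the extrema defining the regret and the algorithm are assumed to be attained, with ties broken measurably.

## 3 Algorithm and Theory

Given exploration parameters $\beta_t$, let

$$
\mathrm{ucb}_{t-1}=\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1},\qquad
\mathrm{lcb}_{t-1}=\mu_{t-1}-\beta_t^{1/2}\sigma_{t-1}.
$$

> **Algorithm 1 (StableOpt [1]).** For $t=1,\dots,T$:
>
> 1. Choose $\tilde x_t\in\arg\max_{x\in D}\mathrm{ucb}^\epsilon_{t-1}(x)$.
> 2. Choose $\delta_t\in\arg\min_{\delta\in\Delta_\epsilon(\tilde x_t)}\mathrm{lcb}_{t-1}(\tilde x_t+\delta)$.
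> 3. Sample $x_t=\tilde x_t+\delta_t$ and update (1).
>
> Report $x^{(T)}=\tilde x_{t^*}$, where $t^*\in\arg\max_{t\le T}\mathrm{lcb}^\epsilon_{t-1}(\tilde x_t)$.

The proofs of the results in this section are in the supplementary material.

### 3.1 Upper bound on $\epsilon$-regret

The maximum information gain is

$$
\gamma_t=\sup_{x_1,\dots,x_t}\tfrac12\log\det(\mathbf I+\lambda^{-1}\mathbf K_t),\qquad\gamma_0=0.
$$

We work with the one-step prediction errors and their scales,

$$
u_s=y_s-\mu_{s-1}(x_s),\qquad v_s=\lambda+\sigma_{s-1}^2(x_s).
$$

The following deterministic lemma contains all of the linear algebra that we need.

**Lemma 1.** *Let $f\in\mathcal F_k(B)$ and $t\ge0$. For any $x_1,\dots,x_t,x\in D$ and any real $z_1,\dots,z_t$, we have $\sigma_t(x)>0$ and*

$$
\sum_{s=1}^t\log\frac{v_s}{\lambda}=\log\det(\mathbf I+\lambda^{-1}\mathbf K_t)\le2\gamma_t, \tag{2}
$$

$$
\frac{(f(x)-\mu_t(x))^2}{\sigma_t^2(x)}+\sum_{s=1}^t\frac{u_s^2}{v_s}\le B^2+\sum_{s=1}^t\frac{z_s^2}{\lambda}. \tag{3}
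$$

**Theorem 1.** (Upper Bound) *Fix $d$, $\epsilon$, positive numbers $\eta,B,\sigma,\lambda$, and $\xi\in(0,1)$. Let $(\beta_t)$ be a nondecreasing sequence with*

$$
\beta_t\ge B^2+\frac{2\sigma^2}{\lambda}\Big(\gamma_{t-1}+\log\frac1\xi\Big), \tag{4}
$$

*and let $T\ge1$ satisfy*

$$
\frac{T}{\beta_T\gamma_T}\ge\frac{C_1}{\eta^2},\qquad C_1=\frac{8}{\log(1+\lambda^{-1})}. \tag{5}
$$

*Then for every $f\in\mathcal F_k(B)$, the output of StableOpt satisfies $r_\epsilon(x^{(T)})\le\eta$ with probability at least $1-\xi$.*

The statement printed in [1] takes $\lambda=\sigma^2$ and

$$
\beta_t=\Big(B+\sigma\sqrt{2\big(\gamma_{t-1}+\log(e/\xi)\big)}\Big)^2. \tag{6}
$$

This sequence is nondecreasing, by (2) and $v_s\ge\lambda$, and it satisfies (4) whenever $\lambda\ge1$. Hence Theorem 1 contains the printed statement for all $\sigma\ge1$. That range cannot be enlarged.

**Proposition 1.** *For every $\sigma\in(0,1)$, there is an instance with $\lambda=\sigma^2$ and $\beta_t$ given by (6) in which (5) holds, but $\mathbb P[r_\epsilon(x^{(T)})>\eta]>\xi$.*

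The discrepancy arises because (6) was derived in [2] for $\lambda=1+2/T$. For general $\lambda$, the appropriate noise factor is known to be $\sigma/\sqrt\lambda$ [4, 5]. Theorem 1 proves both natural corrections, at every noise level:

- Keep the posterior, $\gamma_t$ and $C_1$ of [1], and delete the factor $\sigma$ in (6). The smaller choice $\beta_t=B^2+2\gamma_{t-1}+2\log(1/\xi)$ also suffices.
- Keep (6), and use the regularization of [2] in the posterior, $\gamma_t$ and $C_1$.

### 3.2 Lower bound on $\epsilon$-regret

We also reprove the complementary result [1, Theorem 2], which is not needed for the upper bound.

**Theorem 2.** (Lower Bound) *Let $D=[0,1]^p$, let $d$ be the Euclidean distance, and fix $\epsilon\in(0,\frac12)$. Suppose that an algorithm using $T$ samples achieves $r_\epsilon(x^{(T)})\le\eta$ with probability at least $1-\xi$ for every $f\in\mathcal F_k(B)$. If $\eta/B$ and $\xi$ are sufficiently small, then:*

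1. *$T=\Omega\big(\frac{\sigma^2}{\eta^2}(\log\frac B\eta)^{p/2}\big)$ for the squared exponential (SE) kernel;*
2. *$T=\Omega\big(\frac{\sigma^2}{\eta^2}(\frac B\eta)^{p/\nu}\big)$ for the Matérn-$\nu$ kernel.*

*The implied constants and thresholds depend only on $\epsilon$, $p$ and the kernel parameters.*

The proofs in [1, 13] partition the domain and bound the tails of bump functions cell by cell, using [12, Lemma 7]. For sinc functions, Bessel's inequality replaces both the partition and that lemma. We prove the version in [1], without the improved dependence on $\xi$ obtained in [13].

## 4 Variations of StableOpt

**Other max-min problems.** The proof of Theorem 1 uses the sets $x+\Delta_\epsilon(x)$ only as a family of nonempty subsets of the domain. It therefore applies unchanged to $\max_{G\in\mathcal G}\min_{x\in G}f(x)$ for any such family $\mathcal G$. This includes the unknown parameter, robust estimation and group identification problems of [1, Section 4].

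**Sub-Gaussian noise.** Theorem 1 remains true if $\mathbb E[e^{az_s}\mid\text{past}]\le e^{a^2\sigma^2/2}$ for all real $a$. To see this, write the ratio used in Section A.2 as

$$
\frac{q_s(y_s)}{p_s(y_s)}=\mathbb E_U\exp\Big(\frac{Uz_s}{\sigma^2}-\frac{U^2}{2\sigma^2}\Big),\qquad
U\sim\mathcal N\Big(\mu_{s-1}(x_s)-f(x_s),\ \frac{\sigma^2}{\lambda}\sigma_{s-1}^2(x_s)\Big).
$$

This is the usual mixture representation [5, 6]. It shows that the ratio has conditional mean at most one. The product of the ratios is then a nonnegative supermartingale, which is all that the proof requires.

## 5 Conclusion

The StableOpt guarantee follows from Bessel's inequality and the fact that a likelihood ratio is unlikely ever to become large. The argument establishes the printed theorem for $\sigma\ge1$ and its corrected form for every $\sigma>0$. Only its last step refers to StableOpt, so the remaining steps apply to any adaptive sampling rule.

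# Supplementary Material

## A Proofs of Theoretical Results

Sections A.1 and A.2 form the entire proof of the main theorem.

### A.1 Proof of Lemma 1 (orthogonalization)

In the Hilbert space $\mathcal H_k\oplus\mathbb R^t$, with $e_s$ the standard basis vectors of $\mathbb R^t$, set

$$
\phi(x)=\big(k(x,\cdot),0\big),\qquad
a_s=\big(k(x_s,\cdot),\sqrt\lambda\,e_s\big),\qquad
w=\big(f,\ (z_1,\dots,z_t)/\sqrt\lambda\big).
$$

Then $\langle w,\phi(x)\rangle=f(x)$ and $\langle w,a_s\rangle=y_s$.

Let $\rho_s(x)$ be $\phi(x)$ minus its orthogonal projection onto the span of $a_1,\dots,a_s$. These vectors have Gram matrix $\mathbf K_s+\lambda\mathbf I$, and their inner products with $\phi(x)$ form $\mathbf k_s(x)$. The projection therefore has coefficients $(\mathbf K_s+\lambda\mathbf I)^{-1}\mathbf k_s(x)$, and (1) gives

$$
\|\rho_s(x)\|^2=\sigma_s^2(x),\qquad\langle w,\rho_s(x)\rangle=f(x)-\mu_s(x).
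$$

We have $\sigma_t(x)>0$, because $\phi(x)\ne0$ and every nontrivial combination of the $a_s$ has a nonzero second component.

Now apply Gram–Schmidt, without normalization, to $a_1,\dots,a_t$. Since $(0,e_s)$ is orthogonal to $\phi(x_s),a_1,\dots,a_{s-1}$, the resulting vectors are

$$
b_s=\rho_{s-1}(x_s)+(0,\sqrt\lambda\,e_s),\qquad\text{with}\qquad\|b_s\|^2=v_s,\quad\langle w,b_s\rangle=u_s.
$$

Gram–Schmidt preserves the Gram determinant, so $\prod_{s\le t}v_s=\det(\mathbf K_t+\lambda\mathbf I)$, which proves (2). Bessel's inequality for $w$ and the orthogonal vectors $b_1,\dots,b_t,\rho_t(x)$ proves (3). ∎

### A.2 Proof of Theorem 1 (upper bound)

**All intervals are valid.** Let $p_s$ and $q_s$ be the densities of $\mathcal N(f(x_s),\sigma^2)$ and $\mathcal N(\mu_{s-1}(x_s),\sigma^2v_s/\lambda)$, respectively. Both are determined by the past, and $p_s$ is the conditional density of $y_s$. Since $\int q_s=1$, the product

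$$
L_t=\prod_{s=1}^t\frac{q_s(y_s)}{p_s(y_s)}
=\prod_{s=1}^t\sqrt{\frac{\lambda}{v_s}}\,\exp\bigg(\frac{\lambda}{2\sigma^2}\Big(\frac{z_s^2}{\lambda}-\frac{u_s^2}{v_s}\Big)\bigg)
$$

is a nonnegative martingale with $L_0=1$. Stop it when it first exceeds $1/\xi$, or at time $T$, and apply Markov's inequality. This gives Ville's inequality: with probability at least $1-\xi$, we have $L_t\le1/\xi$ for all $t\le T$. We work on this event from now on.

For every $0\le t<T$ and $x\in D$,

$$
\frac{(f(x)-\mu_t(x))^2}{\sigma_t^2(x)}
\le B^2+\frac{2\sigma^2}{\lambda}\Big(\log L_t+\frac12\sum_{s=1}^t\log\frac{v_s}{\lambda}\Big)\le\beta_{t+1},
$$

where the first inequality is (3) rewritten in terms of $L_t$, and the second uses (2) and (4). Thus

$$
\mathrm{lcb}_t\le f\le\mathrm{ucb}_t\quad\text{on }D,\qquad0\le t<T. \tag{7}
$$

**One interval is short.** By (2), some round $\tau\le T$ has $\log(v_\tau/\lambda)\le2\gamma_T/T$. Concavity gives $a\log(1+\lambda^{-1})\le\log(1+a/\lambda)$ for $a\in[0,1]$. Taking $a=\sigma_{\tau-1}^2(x_\tau)$, and using $\beta_\tau\le\beta_T$ and (5), we obtain

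$$
\mathrm{ucb}_{\tau-1}(x_\tau)-\mathrm{lcb}_{\tau-1}(x_\tau)=2\beta_\tau^{1/2}\sigma_{\tau-1}(x_\tau)\le\sqrt{\frac{C_1\beta_T\gamma_T}{T}}\le\eta. \tag{8}
$$

**That interval certifies the output.** We have

$$
\max_{x\in D}f^\epsilon(x)\le\mathrm{ucb}^\epsilon_{\tau-1}(\tilde x_\tau)\le\mathrm{ucb}_{\tau-1}(x_\tau), \tag{9}
$$

$$
f^\epsilon(x^{(T)})\ge\mathrm{lcb}^\epsilon_{t^*-1}(\tilde x_{t^*})\ge\mathrm{lcb}^\epsilon_{\tau-1}(\tilde x_\tau)=\mathrm{lcb}_{\tau-1}(x_\tau), \tag{10}
$$

where (9) uses (7), the choice of $\tilde x_\tau$, and $\delta_\tau\in\Delta_\epsilon(\tilde x_\tau)$, while (10) uses (7) and the choices of $t^*$ and $\delta_\tau$. Subtracting and applying (8) gives $r_\epsilon(x^{(T)})\le\eta$. ∎

### A.3 Proof of Proposition 1 (counterexample)

Take $D=\{0,1\}$, $k(x,x')=\mathbf 1\{x=x'\}$, $d(x,x')=|x-x'|$ and $\epsilon=\frac12$, so that no point can be perturbed. Let $f(0)=0$, $f(1)=1$, $B=1$ and $\eta=\frac12$. Set $\xi=e^{-N}$ and $T=N^2$, and let the integer $N$ tend to infinity with $\sigma$ fixed.

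Since $\gamma_T\le\log(1+T/\sigma^2)$, the choice (6) gives $\beta_t=(2\sigma^2+o(1))N$ uniformly over $t\le T$. In particular, (5) holds for large $N$. In round $t$, a point with $i$ previous observations summing to $S$ has confidence bounds

$$
\frac{S}{i+\sigma^2}\pm\sigma\sqrt{\frac{\beta_t}{i+\sigma^2}}. \tag{11}
$$

Fix $\theta\in(\sigma,1)$ and an integer $n$ with $\theta\sqrt{n/(n+\sigma^2)}>\sigma$. Generate the successive observations at each point in advance. Let $E$ be the event that both of the following hold:

- The first $n$ observations at $1$ are all at most $-\theta\sigma\sqrt{2N/n}$.
- The first $T$ observations at $0$ all have absolute value at most $\log N$.

By Gaussian tail estimates, these independent conditions have probabilities $e^{-(\theta^2+o(1))N}$ and $1-o(1)$. Hence $\mathbb P[E]>\xi$ for large $N$.

On $E$, the upper confidence bound at $0$ is always at least $-\log N$. When $1$ has been sampled $n$ times, (11) shows that its upper confidence bound is at most

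$$
\sigma\sqrt{\frac{2N}{n+\sigma^2}}\bigg(\sigma-\theta\sqrt{\frac{n}{n+\sigma^2}}+o(1)\bigg)=-\Omega(\sqrt N).
$$

The point $1$ is therefore selected at most $n$ times. At each such selection we have $S\le0$ and $i<n$, so its lower confidence bound is at most $-\Omega(\sqrt N)$.

The last selection of $0$ follows at least $T-n-1$ observations there, so its lower confidence bound is at least $-\log N-o(1)$. For large $N$, the algorithm thus reports $0$ on $E$, and $r_\epsilon(0)=1>\eta$. ∎

### A.4 Proof of Theorem 2 (lower bound)

**Preliminaries.** We use the standard Fourier description of the norm [16, Chapter 10]. Suppose that $k(x,x')=\int S(\omega)e^{2\pi\mathrm i\,\omega\cdot(x-x')}d\omega$ with $S>0$, and that $g(x)=\int G(\omega)e^{2\pi\mathrm i\,\omega\cdot x}d\omega$ is real-valued with $\int|G|^2/S<\infty$. Then the restriction of $g$ to $D$ lies in $\mathcal H_k$, and $\|g\|_k^2\le\int|G|^2/S$.

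With length-scale $l$, the density $S$ is proportional to $e^{-2\pi^2l^2\|\omega\|^2}$ for the SE kernel, and to $(2\nu/l^2+4\pi^2\|\omega\|^2)^{-\nu-p/2}$ for the Matérn kernel [17, Section 4.2].

**Hard functions.** Write $\operatorname{sinc}(a)=\sin(\pi a)/(\pi a)$, and let $[x]_i$ be the $i$-th coordinate of $x$. For an integer $m\ge1$ and $j\in\{1,\dots,m\}^p$, define

$$
g_j(x)=\prod_{i=1}^p\operatorname{sinc}(m[x]_i-j_i)=\int_{[-1/2,1/2]^p}e^{2\pi\mathrm i\,\omega\cdot(mx-j)}\,d\omega,\qquad f_j=-3\eta\,g_j.
$$

For fixed $x$, the numbers $g_j(x)$ are Fourier coefficients of a function of modulus one. Bessel's inequality gives

$$
\sum_jg_j(x)^2\le1. \tag{12}
$$

The Fourier transform of $g_j$ has modulus $m^{-p}$ on $Q=[-m/2,m/2]^p$ and vanishes elsewhere, so $\|g_j\|_k^2\le m^{-p}/\min_QS$. Thus $\|g_j\|_k\le e^{Cm^2}$ for the SE kernel and $\|g_j\|_k\le Cm^\nu$ for the Matérn kernel, where $C$ depends only on $p$ and the kernel. Every $f_j$ lies in $\mathcal F_k(B)$ if we take, respectively,

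$$
m=\bigg\lfloor\sqrt{\frac1C\log\frac{B}{3\eta}}\bigg\rfloor
\qquad\text{or}\qquad
m=\bigg\lfloor\Big(\frac{B}{3C\eta}\Big)^{1/\nu}\bigg\rfloor. \tag{13}
$$

Since $\eta/B$ is small, we may assume that $m\ge\max\{1/(\frac12-\epsilon),\ 2\sqrt p/\epsilon\}$.

**The output must avoid the valley.** Choose a point of $D$ whose first coordinate differs from $j_1/m$ by at least $\frac12$. Throughout its $\epsilon$-neighborhood, $|g_j|\le1/(\pi m(\frac12-\epsilon))\le\frac13$. Hence $\max_D f_j^\epsilon\ge-\eta$.

On the other hand, $f_j(j/m)=-3\eta$. Under $f_j$, the event $A_j=\{\|x^{(T)}-j/m\|_2\le\epsilon\}$ therefore forces regret at least $2\eta$. Writing $P_j$ for the law of the samples and output under $f_j$, we conclude that $P_j(A_j)\le\xi$.

**Comparison with the zero function.** Let $P_0$ be the corresponding law under $f=0$. Every number in $[0,1]$ is within $\epsilon/\sqrt p$ of at least $m\epsilon/\sqrt p-1\ge m\epsilon/(2\sqrt p)$ elements of $\{1/m,\dots,1\}$. It follows that

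$$
m^{-p}\sum_jP_0(A_j)\ge c:=\Big(\frac{\epsilon}{2\sqrt p}\Big)^p.
$$

The chain rule for relative entropy, together with (12), gives

$$
\sum_j\mathrm{KL}(P_0\|P_j)=\frac1{2\sigma^2}\,\mathbb E_0\sum_{t=1}^T\sum_jf_j(x_t)^2\le\frac{9\eta^2T}{2\sigma^2}.
$$

Pinsker's inequality states that $P_0(A_j)-P_j(A_j)\le\sqrt{\mathrm{KL}(P_0\|P_j)/2}$. Averaging over $j$ and using the concavity of the square root, we obtain

$$
c-\xi\le\sqrt{\frac{9\eta^2T}{4\sigma^2m^p}}.
$$

For $\xi\le c/2$, this implies $T\ge c^2\sigma^2m^p/(9\eta^2)$. Substituting (13) proves both claims. ∎
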